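# List Interval Observers for Generic Nonlinear Systems with Full-Rank Direct Feedthrough and Bounded States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many intervals are generically needed to enclose the state and unknown input of a nonlinear discrete-time system. The system has $n$ states confined to a known compact set, $p$ unknown inputs, $l>p$ outputs, and a feedthrough matrix of full column rank. Let $\rho$ be the number of independent directions in which the inputs act on the state, and let $\mu=1+\lfloor\rho/(l-p)\rfloor$. For almost every polynomial perturbation of any Lipschitz system, a recursive observer returns $\mu$ intervals, one of which contains the true state and input. After $n(\mu+1)$ steps their widths tend to zero with the noise bound $\varepsilon$, uniformly over all inputs. After a random $C^1$-small time-invariant perturbation, $L\ge\mu$ intervals almost surely reach width $O(\varepsilon^\alpha)$ for every $\alpha<1-\rho/((l-p)L)$. For analytic systems and almost every time-periodic polynomial perturbation of the sensors, $\mu$ intervals reach width $O(\varepsilon^{1/\mu})$. If $\rho<n$, there is an open set of smooth systems on which no observer improves either the number $\mu$ or the exponent $1/\mu$.

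## I. Introduction

*Motivation.* Interval observers give guaranteed bounds on the state of a plant and on the faults or attacks that act on it. A basic design question is what can be guaranteed with $l$ sensors against $p$ arbitrary unknown inputs. For a generic linear plant, $p+1$ sensors determine the state. In a nonlinear plant an attacker can do more: at each step, it can steer the state to a place where the sensors confuse it with other states. Every correct single interval is then wide, however small the noise. We ask how many different states can be kept confused in this way, and how accurately each can be located.

*Literature review.* Khajenejad and Yong [1] constructed a simultaneous input and state interval observer for Lipschitz systems with full-rank direct feedthrough. They proposed sufficient conditions for its stability and left necessary conditions open. Later work treats rank-deficient feedthrough [2] and synthesizes gains by semidefinite programming [3], again under sufficient conditions. For linear systems without unknown inputs, detectability suffices [4]. Observers that propagate unions of intervals appear in [5], [6], where the number of intervals is governed by a precision or computation budget.

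Generic observability goes back to Aeyels [7] and Takens [8], and the use of polynomial perturbations to define "almost every" is due to Sauer, Yorke and Casdagli [9]. Typical forcing sequences are treated in [10]. Observability for *all* inputs is generic when outputs outnumber known inputs, as shown by Gauthier and Kupka [11] in continuous time and by Ammar and Vivalda [12] in discrete time. Once the unknown input is eliminated, this is our case $\mu=1$, so that case of Theorem 2 is a variant of [12]. These theorems do not cover $\mu\ge2$.

Replacing a unique answer by a short list is the idea of list decoding [13]. In topology, a generic map from a $d$-dimensional compact metric space to $\mathbb R^k$, $k>d$, has at most $k/(k-d)$ points in each fiber [14]. The closest dynamical analogue known to us is due to Levin [15], who obtains finite-to-one observation maps for minimal systems of mean dimension less than $k$. A system with free inputs is not minimal, and its sensors cannot be arbitrary functions of the whole trajectory.

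*Contributions.* We consider the systems of [1] with $l>p$ and states in a known compact set. The answer is governed by the integer $\mu$, which does not depend on the state dimension. If no known input acts on the state and the $p$ unknown inputs act on it independently, then
$$\mu=\left\lfloor \frac{l}{l-p}\right\rfloor .$$
Thus $p+1$ sensors correspond to $p+1$ intervals, and more than $3p/2$ sensors to at most two.

First, we show that $\mu$ intervals suffice for almost every Lipschitz system, with no stability or detectability hypothesis (Theorem 2). Second, we obtain explicit noise exponents, independent of $n$, under a random time-invariant perturbation (Theorem 3). Third, we obtain the exponent $1/\mu$ for analytic plants with generic periodic sensors (Theorem 4). Finally, when $\rho<n$, we show that the number $\mu$ and the exponent $1/\mu$ are optimal on an open set of smooth systems, even among observers with unlimited memory (Theorem 5).

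## II. Preliminaries

*Notation.* We write $|\cdot|$ for the maximum norm and its induced matrix norm. The width of an interval $[a,b]\subset\mathbb R^n$ is $|b-a|$. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_i$, and $H^\dagger$ is the pseudoinverse of $H$. A null set has Lebesgue measure zero. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the noise bound, the current time or the signals.

**Definition 1** (Decomposition Function [17]). A decomposition function of $\phi$ is a map $\phi_d(x,x')$ that is increasing in $x$, decreasing in $x'$, and satisfies $\phi_d(x,x)=\phi(x)$.

For a $\lambda$-Lipschitz map $\phi$ we use $\phi_d(x,x')=\phi(x)+\lambda\sum_i(x_i-x_i')\mathbf 1$. For $Q=[a,b]$, the interval $[\phi](Q)=[\phi_d(a,b),\phi_d(b,a)]$ then satisfies
$$\phi(Q)\subset[\phi](Q),\qquad \operatorname{width}[\phi](Q)\le(2n+1)\lambda\operatorname{width}Q. \tag{1}$$

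The next fact is standard (compare [9]). Its proof, and those of all theorems, are in the appendix.

**Proposition 1** (Parameter Counting). *Let $\mathcal P$ be a finite-dimensional vector space and $\Theta\subset\mathbb R^e$. Let the linear map $\Lambda_\theta:\mathcal P\to\mathbb R^M$ and the vector $b_\theta$ be locally Lipschitz in $\theta\in\Theta$, with $\operatorname{rk}\Lambda_\theta>e$ for all $\theta$. Then the set of $\pi$ such that $\Lambda_\theta\pi=b_\theta$ for some $\theta$ is null.*

**Proposition 2** [18]. *A linear projection of a bounded semianalytic set is subanalytic. The closure of a subanalytic set is subanalytic and has the same dimension. In particular, a null subanalytic set has null closure.*

**Proposition 3** [19]. *Let $E\in C^\mu([-1,1])$ and $t_1,\dots,t_\mu\in[-1,1]$, with repetitions allowed. The Hermite interpolant $\Pi E$ of degree less than $\mu$ depends continuously on $E$ and the nodes. Its coefficients are bounded by $C_\mu\|E\|_{C^\mu}$, and*
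$$|E(t)-\Pi E(t)|\le\|E\|_{C^\mu}\prod_{a=1}^\mu|t-t_a|\qquad(|t|\le1).$$

## III. Problem Formulation

***System Assumptions.*** As in [1], consider
$$\begin{aligned}x_{k+1}&=f(x_k)+Bu_k+Gd_k+w_k,\\ y_k&=g(x_k)+Du_k+Hd_k+v_k.\end{aligned}\tag{2}$$
Here $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^l$. The input $u_k$ is known, the input $d_k\in\mathbb R^p$ is unknown, and $|w_k|,|v_k|\le\varepsilon$ with $0<\varepsilon\le1$. The model and $\varepsilon$ are known.

**Assumption 1.** $H$ has full column rank, and $l>p\ge1$.

**Assumption 2.** The state stays in a known compact interval $X$ with nonempty interior.

**Assumption 3.** $f$ and $g$ are Lipschitz on $X$.

***Unknown Input Signal Assumptions.*** Both inputs are arbitrary, subject to Assumption 2. They may be chosen with knowledge of the state, the noise and the observer. Assumption 2 implicitly bounds $Bu_k+Gd_k$, and no other bound is used.

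Define
$$q=l-p,\qquad V=\operatorname{range}[B\ \ G],\qquad\rho=\dim V,\qquad\mu=1+\lfloor\rho/q\rfloor .$$
Equivalently,
$$q(\mu-1)\le\rho\le q\mu-1.\tag{3}$$

An *$L$-list observer* is a causal rule that returns $L$ pairs of intervals $(\mathcal I^x_{k,i},\mathcal I^d_{k,i})$ at time $k$. It is *correct* if $(x_k,d_k)$ always lies in $\mathcal I^x_{k,i}\times\mathcal I^d_{k,i}$ for some $i$. Let $W_k$ be the largest width of these intervals. Since $X$ is bounded, bounded widths are trivial to achieve. We therefore call the observer *stable* if, for some $T$, $\sup_{k\ge T}W_k\to0$ as $\varepsilon\to0$, uniformly over all admissible trajectories.

**Problem 1.** Find the least $L$ for which almost every system (2) has a correct and stable $L$-list observer, and find how the widths depend on $\varepsilon$.

## IV. Simultaneous Input and State List Observers

### A. List Observer Design

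Let $J=H^\dagger$, and let the rows of $N\in\mathbb R^{q\times l}$ be an orthonormal basis of $(\operatorname{range}H)^\perp$. Then $HJ+N^\top N$ is the identity and $JN^\top=0$. We eliminate the unknown input in the usual way (see, e.g., [3]):
$$d_k=J\big(y_k-Du_k-g(x_k)-v_k\big).\tag{4}$$
Put $F=f-GJg$ and $h=Ng$, and define the known signals
$$z_k=Bu_k+GJ(y_k-Du_k)\in V,\qquad\zeta_k=N(y_k-Du_k).$$
Then
$$x_{k+1}=F(x_k)+z_k+w_k-GJv_k,\qquad\zeta_k=h(x_k)+Nv_k.\tag{5}$$
The noise in each equation is at most $\kappa\varepsilon$, where $\kappa=\max(1+|GJ|,|N|)$.

The observer combines subdivision, as in [5], [6], with farthest-point clustering [20].

**Algorithm 1** (List Observer). Divide $X$ into finitely many closed intervals of width at most $\varepsilon$, called cells. At each time $k$:

1. *Propagation.* If $k=0$, every cell is a candidate. Otherwise a cell $Q'$ is a candidate if $\operatorname{dist}(Q',[F](Q)+z_{k-1})\le\kappa\varepsilon$ for some $Q\in\mathcal A_{k-1}$.
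2. *Update.* Let $\mathcal A_k$ consist of the candidates $Q'$ with $\operatorname{dist}(\zeta_k,[h](Q'))\le\kappa\varepsilon$.
3. *State estimation.* Choose midpoints $c^1,\dots,c^{L+1}$ of cells in $\mathcal A_k$, each as far as possible from the set of those already chosen. Repetitions are allowed. Let $\delta_k=\min_{i\le L}|c^{L+1}-c^i|$. For $i\le L$, return
$$\mathcal I^x_{k,i}=\{x\in X:|x-c^i|\le\delta_k+\varepsilon/2\}.$$
4. *Unknown input estimation.* Return
$$\mathcal I^d_{k,i}=J(y_k-Du_k)-[Jg](\mathcal I^x_{k,i})+|J|\varepsilon[-1,1]^p.$$

The memory does not grow with $k$, although it is of order $\varepsilon^{-n}$ in the worst case.

### B. Correctness of Interval Estimates

**Definition 2** (Bundle). An *$(m,T,\varepsilon)$-bundle* is an array $x^a_k\in X$, $1\le a\le m$, $0\le k\le T$, for which there are $z_k\in V$ and $\zeta_k\in\mathbb R^q$ with
$$|x^a_{k+1}-F(x^a_k)-z_k|\le\varepsilon\quad(k<T),\qquad|h(x^a_k)-\zeta_k|\le\varepsilon\quad(k\le T).$$
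It is *exact* if this holds with $\varepsilon=0$. Its *separation* is $\min_{a\ne b}|x^a_T-x^b_T|$. The supremum of the separations of $(m,T,\varepsilon)$-bundles is $\omega_{m,T}(\varepsilon)$, taken to be zero if there are none.

**Theorem 1** (Correctness). *Under Assumptions 1–3, Algorithm 1 is correct. For every $T$ and every $k\ge T$,*
$$W_k\le C\big(\omega_{L+1,T}(C\varepsilon)+\varepsilon\big).\tag{6}$$

### C. Widths of Interval Estimates and Observer Stability

Keeping $L+1$ trajectories indistinguishable imposes $qL$ equations per step, while the inputs supply $\rho$ parameters per step. This suggests the condition $qL>\rho$, that is, $L\ge\mu$. The equations need not be independent, however, because trajectories can revisit their own and each other's states. The next theorem shows that such revisits do not help the attacker.

Below, Algorithm 1 is always run with the perturbed model.

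**Theorem 2** (Generic Stability with $\mu$ Intervals). *Let Assumptions 1–3 hold and put $T=n(\mu+1)$. For almost every polynomial map $\pi:\mathbb R^n\to\mathbb R^{n+l}$ of degree at most $(\mu+1)(T+1)$, the system with vector fields $(f,g)+\pi$ has the following properties.*

*(i) Without noise, any $T+1$ consecutive samples of $(u,y)$ are compatible with at most $\mu$ values of the final state and input.*

*(ii) Algorithm 1 with $L=\mu$ is stable, with transient length $T$.*

To obtain a rate, we perturb at every spatial scale. Fix a smooth $\psi\ge0$, supported in $[-1,1]^n$, with $\sum_{\nu\in\mathbb Z^n}\psi(x-\nu)=1$. For $\sigma>0$ let
$$\pi(x)=\sum_{j\ge1}j^{-2}2^{-j}\sum_{\nu\in\mathbb Z^n}a_{j,\nu}\,\psi(2^jx-\nu),\tag{7}$$
where the $a_{j,\nu}$ are independent and uniform in $[-\sigma,\sigma]^{n+l}$. Every realization has $C^1$ norm $O(\sigma)$.

**Theorem 3** (Widths for Lipschitz Systems). *Let Assumptions 1–3 hold, and let $\sigma>0$, $L\ge\mu$ and*
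$$0<\alpha<1-\frac{\rho}{qL}.$$
*There is a $T$, depending only on $n,q,\rho,L,\alpha$, with the following property. For almost every realization of (7) there is a $C$ such that, for the system $(f,g)+\pi$, Algorithm 1 satisfies $W_k\le C\varepsilon^\alpha$ for all $k\ge T$, all $\varepsilon$ and all admissible trajectories.*

If $q$ divides $\rho$, in particular if $l=p+1$, then $L=\mu$ gives every exponent below $1/\mu$. For analytic plants, periodic sensors attain $1/\mu$ itself for all $q$ and $\rho$, and $f$ need not be perturbed.

**Theorem 4** (Widths for Analytic Systems with Periodic Sensors). *Let Assumptions 1 and 2 hold, let $f,g$ be real analytic near $X$, and put $T=n(\mu+1)$. Replace $g$ at time $k$ by $g+N^\top\pi_k$, where the $\pi_k:\mathbb R^n\to\mathbb R^q$ are polynomial maps of degree at most $\mu$ and $\pi_{k+T+1}=\pi_k$. For almost every $(\pi_0,\dots,\pi_T)$ there is a $C$ such that Algorithm 1 with $L=\mu$ satisfies*
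$$W_k\le C\varepsilon^{1/\mu}$$
*for all $k\ge T$, all $\varepsilon$ and all admissible trajectories.*

In this setting $F$ and $Jg$ are unchanged, and $h$ becomes $h_k=h+\pi_k$. Theorem 1 holds with the same proof when bundles are allowed to start at any phase of the period.

### D. Optimality of the List Size and the Exponent

**Theorem 5** (Lower Bounds). *Fix $B,D,G,H,X$ as in Assumptions 1 and 2, with $\rho<n$. There are analytic $(f_0,g_0)$ and constants $\tau,c,C>0$ with the following property. Let $(f,g)$ be within $\tau$ of $(f_0,g_0)$ in $C^\mu(X)$. The sensors may also contain time-varying terms $N^\top\pi_k$ with $\|\pi_k\|_{C^\mu(X)}\le\tau$. Consider any correct $L$-list observer, even one that is given an initial state interval of width $\varepsilon$. Then for every $K\ge C\log(2/\varepsilon)$:*

*(i) If $L<\mu$, there are an initial interval and a noise-free trajectory for which $W_K\ge c$.*

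*(ii) For every $L$, there are an initial interval and an admissible trajectory for which $W_K\ge c\,\varepsilon^{1/\mu}/L$.*

*Both bounds hold for the state intervals alone and for the input intervals alone.*

This neighborhood contains all sufficiently small perturbations of $(f_0,g_0)$ of the kinds used in Theorems 2 and 4. Hence, for $\rho<n$, the least list size in Problem 1 is exactly $\mu$, and the exponent in Theorem 4 is sharp. Equivalently, $L$ intervals suffice for almost every system if and only if
$$l>p+\rho/L.$$

For $\mu\ge2$ and large $L$, Theorem 3 gives exponents above $1/\mu$. This is consistent with Theorem 5 because (7) is small only in $C^1$. We do not claim that the exponent in Theorem 3 is optimal.

## V. Illustrative Example

Let $n=l=p+1$ and $x=(\theta,\xi)\in X=[-3^{p+1},3^{p+1}]^p\times[-3,3]$. Omitting the noise terms, consider
$$\theta_{k+1}=d_k,\qquad\xi_{k+1}=2\sin\xi_k,\qquad y_k=\Big(d_k,\ \ \xi_k^{p+1}+\sum_{j=1}^p\theta_{k,j}\,\xi_k^j\Big).$$
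Here $q=1$, $\rho=p$ and $\mu=p+1$. The last output is the normal form of a Morin singularity [21].

For $k\ge1$ the measurements give $\theta_k$ to within $2\varepsilon$. So a known monic polynomial of degree $p+1$ is $O(\varepsilon)$ at $\xi_k$, and $\xi_k$ lies within $O(\varepsilon^{1/(p+1)})$ of one of its complex roots. Thus $p+1$ intervals of this width suffice.

Conversely, take any $p+1$ orbits $\xi^a_k$ in $[-2,2]$. The attacker can make $\theta_k$ equal to the coefficients of $\xi,\dots,\xi^p$ in $\prod_a(\xi-\xi^a_k)$. All these orbits then produce the same measurements.

If instead $\theta_k=0$, every value $|\xi_K|\le\varepsilon^{1/(p+1)}$ is compatible with zero measurements, through the backward orbit $\xi_k=\arcsin(\xi_{k+1}/2)$. Theorem 2 says that adding further states generically does not increase the number of candidates beyond $p+1$.

## VI. Conclusion

For generic nonlinear systems with full-rank feedthrough, $l>p$ and bounded states, arbitrary unknown inputs can sustain at most $\mu=1+\lfloor\rho/(l-p)\rfloor$ competing explanations of the data, and a recursive interval observer encloses all of them. When $\rho<n$ this number is optimal, as is the width $\varepsilon^{1/\mu}$ attained by analytic plants with generic periodic sensors.

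We have not proved that generic smooth *time-invariant* sensors attain the exponent $1/\mu$. Rank-deficient feedthrough also remains open: our proofs use the fact that noise-free trajectories with the same data cannot split, which can fail without Assumption 1.

## Appendix: Proofs

We use two facts about bundles. First, iterating the Lipschitz bound for $F$ gives
$$|x^a_T-x^b_T|\le C\big(|x^a_k-x^b_k|+\varepsilon\big),\qquad0\le k\le T,\tag{8}$$
where $C$ depends only on $T$ and the Lipschitz constant.

Second, let $P$ and $P^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. An array is an exact bundle if and only if, for all $a$,
$$\begin{aligned}P^\perp F(x^a_k)&=P^\perp x^a_{k+1}&&(k<T),\\ P\big(F(x^a_k)-F(x^1_k)\big)&=P(x^a_{k+1}-x^1_{k+1})&&(k<T),\\ h(x^a_k)-h(x^1_k)&=0&&(k\le T).\end{aligned}\tag{9}$$
An $(m,T,\varepsilon)$-bundle satisfies (9) up to an error $C\varepsilon$.

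### A. Proof of Proposition 1

Write $\Theta$ as a countable union of sets on each of which $\Lambda_\theta,b_\theta$ are bounded and Lipschitz, and one fixed minor of order $e+1$ is bounded away from zero. On such a set, Cramer's rule expresses $e+1$ coordinates of a solution $\pi$ as locally Lipschitz functions of $\theta$ and the remaining coordinates. The solutions therefore lie in a locally Lipschitz image of a subset of $\mathbb R^{\dim\mathcal P-1}$. Such an image is null. ∎

### B. Proof of Theorem 1

By (1), (5) and induction, every cell containing $x_k$ belongs to $\mathcal A_k$. Every midpoint of a cell in $\mathcal A_k$ is within $\delta_k$ of one of $c^1,\dots,c^L$. Hence $x_k\in\mathcal I^x_{k,i}$ for some $i$, and (4) gives $d_k\in\mathcal I^d_{k,i}$.

Each cell in $\mathcal A_k$ ends a chain of cells $Q_j\in\mathcal A_j$, $k-T\le j\le k$, linked by Step 1. By (1), the midpoints of such a chain satisfy the inequalities of Definition 2 with error $C\varepsilon$ and the measured signals $z_j,\zeta_j$.

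The points $c^1,\dots,c^{L+1}$ are pairwise at least $\delta_k$ apart. Their chains thus form a bundle showing that $\delta_k\le\omega_{L+1,T}(C\varepsilon)$. The state intervals have width at most $2\delta_k+\varepsilon$, and (1) bounds the input widths by $C(\delta_k+\varepsilon)$. ∎

### C. Proof of Theorem 2

The linear map $(f,g)\mapsto(F,h)$ is surjective on polynomial maps of a given maximal degree, so preimages of null sets are null. We may therefore perturb $(F,h)$ directly. Put $m=\mu+1$, so that $T=nm$. We show that almost every perturbation has no exact $(m,T,0)$-bundle of positive separation.

In such a bundle, the $m$ points at each time are distinct, by (8). Points at different times may coincide. There are finitely many coincidence patterns, so we fix one.

Let $s_t$ be the number of distinct points at times $0,\dots,t$. Form a graph on them by joining two points if they occur together at some time $k\le t$. Let $c_t$ be the number of its components. Then $r_t=s_t-c_t$ is the rank of its incidence matrix, and is nondecreasing in $t$. Each component has at least $m$ points, so
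$$r_t\ge\mu c_t.\tag{10}$$

For $1\le t\le T$, consider (9) with $T$ replaced by $t$. These equations are affine in the perturbation. They depend in a Lipschitz way on the $s_t$ distinct points, which have $ns_t$ coordinates.

The degree allows arbitrary values of the perturbation at these points. The three lines of (9) involve independent components of it, so the rank is
$$(n-\rho)s_{t-1}+\rho r_{t-1}+qr_t.$$
By Proposition 1, it suffices to find $t$ for which the number of coordinates minus the rank is negative. This difference is
$$\Delta_t=n(s_t-s_{t-1})+\rho c_{t-1}-qr_t.$$

*Case 1: $s_t=s_{t-1}$ for some $t$.* By (10) and (3), $\Delta_t\le(\rho-q\mu)c_{t-1}<0$.

*Case 2: a new point appears at every time.* Call a time *fresh* if all its $m$ points are new, and let $\varphi$ be the number of fresh times in $0,\dots,T$. A fresh time adds one component and increases $r$ by $\mu$. Any other time increases $s$ and does not increase $c$, so it increases $r$ by at least one. Hence $c_{T-1}\le\varphi$ and $r_T\ge\mu\varphi+(T+1-\varphi)$. By (3),
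$$\Delta_T\le nm-(q\mu-\rho)\varphi-q(T+1-\varphi)\le nm-(T+1)<0.$$

This proves the claim. Part (i) follows because, without noise, (4) determines the input from the state and the data.

By compactness of $X$, any sequence of bundles with errors tending to zero has a subsequence converging to a solution of (9). Hence $\omega_{m,T}(\varepsilon)\to0$, and (ii) follows from Theorem 1. ∎

### D. Proof of Theorem 3

We use a union bound and the Borel–Cantelli lemma, as in [16]. To handle near-coincidences, we carry out the preceding graph count at all scales at once.

Put $m=L+1$. Choose $\beta$ with $\alpha<\beta<1-\rho/(qL)$, then $\eta>0$ such that
$$\gamma:=q-\frac{\rho/L+2n\eta}{1-\beta}>0.$$
Finally choose $T$ with $(1+\eta)^T>M:=m(T+1)$.

For an integer $I$, let $\mathcal E_I$ be the event that some $(m,T,2^{-I})$-bundle has separation at least $2^{-\alpha I}$. We bound its probability for large $I$. The constants in Steps 1–5 are deterministic and independent of $I$.

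*Step 1: Patterns.* Round the points of such a bundle to $X\cap2^{-I}\mathbb Z^n$. The rounded array satisfies (9) up to $C2^{-I}$. By (8), its points at any one time are at least $c2^{-\alpha I}$ apart.

Let $\Omega$ be the set of the $M$ indices $(k,a)$. For $1\le j\le I$, let $\mathcal Q_j$ be the partition of $\Omega$ generated by joining indices whose points are within $2^{1-j}$. These partitions become finer as $j$ grows, and the points of a class of $\mathcal Q_j$ have diameter at most $M2^{1-j}$. For large $I$ and $j>\beta I$, indices with the same time therefore lie in different classes.

Call $(\mathcal Q_1,\dots,\mathcal Q_I)$ the *pattern*. It is determined by the level at which each pair of indices separates, so there are at most $(I+1)^{M^2}$ patterns. Fix one.

Let $s_j(t)$ be the number of classes of $\mathcal Q_j$ containing an index of time at most $t$. Join two such classes if they contain indices with a common time at most $t$. Let $c_j(t)$ be the number of components, and put $r_j(t)=s_j(t)-c_j(t)$. Both $s_j(t)$ and $c_j(t)$ are nondecreasing in $j$. For $j>\beta I$, every component has at least $m$ classes, so
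$$r_j(t)\ge Lc_j(t)\ge1,\qquad s_j(t)\le2r_j(t).\tag{11}$$

*Step 2: Choice of horizon.* Put $S(t)=\sum_{j=1}^Is_j(t)$. Since $S(0)\ge I$ and $S(T)\le MI$, some $t<T$ satisfies
$$S(t+1)\le(1+\eta)S(t).\tag{12}$$
Fix such a $t$, depending only on the pattern, and write $s_j,c_j,r_j$ for the values at $t$. We use only the equations (9) with $k\le t$. They involve only the points of times at most $t+1$.

*Step 3: Number of arrays.* Order the indices of times at most $t+1$. For such an index $i$, let $j(i)$ be the first level at which its class contains no earlier index, with $j(i)=I+1$ if there is none.

If $j(i)>1$, the point of $i$ is within $M2^{2-j(i)}$ of an earlier point. If $j(i)=1$, it lies in $X$. In either case it has at most $C2^{n(I+1-j(i))}$ possible positions once the earlier points are fixed.

Exactly $s_j(t+1)$ indices have $j(i)\le j$, so $\sum_i(I+1-j(i))=S(t+1)$. Hence there are at most
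$$C\,2^{nS(t+1)}\tag{13}$$
possibilities for the points up to time $t+1$.

*Step 4: Probability for one array.* Fix one of these possibilities, and a full array with the given pattern that extends it. The equations in use have the form
$$|\Lambda\hat\pi-b|\le C2^{-I}.\tag{14}$$
Here $\hat\pi\in(\mathbb R^{n+l})^\Omega$ lists the values of $\pi$ at the points, $b$ is deterministic, and the linear map $\Lambda$ depends only on $t$ and the system matrices.

Let $U_j$ be the space of arrays that are constant on the classes of $\mathcal Q_j$. These spaces increase with $j$. As in the proof of Theorem 2, the rank of $\Lambda$ on $U_j$ is
$$R_j=(n-\rho)s_j+(\rho+q)r_j=ns_j-\rho c_j+qr_j.$$

The space $U_j$ is spanned by the arrays $e_i1_Q$, $Q\in\mathcal Q_j$, where $1_Q$ is the indicator of $Q$. Put $R_0=0$. Going through the levels in order, choose $R_j-R_{j-1}$ of these arrays at level $j$, so that the images under $\Lambda$ of all chosen arrays are independent. There are $R=R_I\le M(n+l)$ of them; call their levels $j_1,\dots,j_R$.

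The matrix formed by these images belongs to a finite set that does not depend on $I$. It therefore has an $R\times R$ minor of modulus at least $c$.

The support of $\psi(2^j\cdot-\nu)$ has diameter at most $2^{1-j}$, so it meets the points of at most one class of $\mathcal Q_j$. The functions whose supports meet the points of a class $Q$ sum to $1$ at those points and to $0$ at all other points of the array. Adding a number $s$ to the $i$th component of their coefficients thus changes $\hat\pi$ by $sj^{-2}2^{-j}e_i1_Q$.

Each chosen array corresponds in this way to a block of at most $3^nM$ scalar coefficients, and the blocks are disjoint. Condition on all coefficients outside these blocks. In each block, use as coordinates one coefficient and the differences of the others from it. This change of variables has unit Jacobian, the joint density is bounded, and the differences are bounded.

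For fixed differences, the minor bound shows that the remaining $R$ coordinates satisfy (14) on a set of volume at most $C\prod_{i=1}^Rj_i^22^{j_i-I}$. Since $\sum_i(I+1-j_i)=\sum_jR_j$, Fubini's theorem bounds the probability of (14) by
$$C\,I^C\,2^{-\sum_jR_j}.\tag{15}$$

*Step 5: Summation.* Put $\mathcal R=\sum_{\beta I<j\le I}r_j$. This sum has at least $(1-\beta)I$ terms. By (11) and the monotonicity of $c_j$ and $s_j$,
$$\mathcal R\ge(1-\beta)I,\qquad\sum_{j=1}^Ic_j\le\frac{\mathcal R}{L(1-\beta)},\qquad S(t)\le\frac{2\mathcal R}{1-\beta}.$$
Together with (12), these give
$$nS(t+1)-\sum_jR_j\le n\eta S(t)+\rho\sum_jc_j-q\mathcal R\le-\gamma\mathcal R\le-\gamma(1-\beta)I.$$

Multiply (13) by (15) and sum over the patterns. We find that $\mathcal E_I$ is contained in an event of probability at most $CI^C2^{-\gamma(1-\beta)I}$.

These bounds are summable. So, almost surely, $\omega_{m,T}(2^{-I})\le2^{-\alpha I}$ for all large $I$. Since $\omega_{m,T}$ is monotone and bounded, $\omega_{m,T}(\varepsilon)\le C\varepsilon^\alpha$ for all $\varepsilon>0$, with $C$ depending on the realization. Theorem 1 completes the proof. ∎

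### E. Proof of Theorem 4

Put $m=\mu+1$. Choose a compact interval $X'$ that contains $X$ in its interior and near which $f,g$ are analytic. There are finitely many phases, and each window uses each of $\pi_0,\dots,\pi_T$ once. It therefore suffices to treat bundles starting at phase zero.

Let $\mathcal B$ be the set of $\pi=(\pi_0,\dots,\pi_T)$ that admit an exact bundle of $m$ trajectories in $X'$ with positive separation.

*The closure of $\mathcal B$ is null.* Such a bundle is a Lipschitz function of its initial points and $z_0,\dots,z_{T-1}$, which have $nm+\rho T$ coordinates. By (8), its points at each time are distinct. Polynomials of degree at most $\mu$ interpolate arbitrary values at $m$ distinct points. So the equations $h_k(x^a_k)=h_k(x^1_k)$ have rank $q\mu(T+1)$ in $\pi$. By (3),
$$q\mu(T+1)\ge\rho T+T+1>\rho T+nm.$$
Proposition 1 shows that $\mathcal B$ is null.

For each integer $R$, consider the pairs consisting of a $\pi$ with coefficient norm $|\pi|\le R$ and an array in $X'$ that satisfies (9), with $h_k$ in place of $h$, and has distinct final points. They form a bounded semianalytic set, whose projection is $\mathcal B\cap\{|\pi|\le R\}$. By Proposition 2, this projection has null closure. Hence $\overline{\mathcal B}$ is null.

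*A bundle bounds the distance to $\mathcal B$.* Fix $\pi\notin\overline{\mathcal B}$ and an $(m,T,\varepsilon)$-bundle with separation $\delta$. We show that $\delta\le C\varepsilon^{1/\mu}$. This is immediate unless $\varepsilon$ is small and $\delta/\varepsilon$ is large, so assume both.

Define $\hat x^a_0=x^a_0$ and $\hat x^a_{k+1}=F(\hat x^a_k)+z_k$. These points lie within $C\varepsilon$ of the bundle, hence in $X'$, and $|h_k(\hat x^a_k)-\zeta_k|\le C\varepsilon$. By (8), the points at each time are at least $c\delta$ apart. The polynomials
$$\ell_{k,a}(x)=\prod_{b\ne a}\frac{\langle x-\hat x^b_k,\ \hat x^a_k-\hat x^b_k\rangle}{\|\hat x^a_k-\hat x^b_k\|_2^2}$$
have degree $\mu$ and coefficients bounded by $C\delta^{-\mu}$. Each equals $1$ at $\hat x^a_k$ and $0$ at the other points of time $k$. Put
$$\pi'_k=\pi_k-\sum_a\big(h_k(\hat x^a_k)-\zeta_k\big)\ell_{k,a}.$$
For $\pi'$, the array $(\hat x^a_k)$ is an exact bundle of positive separation, so $\pi'\in\mathcal B$. Therefore
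$$0<\operatorname{dist}(\pi,\mathcal B)\le|\pi-\pi'|\le C\varepsilon\delta^{-\mu}.$$
Thus $\omega_{m,T}(\varepsilon)\le C\varepsilon^{1/\mu}$, and Theorem 1 applies. ∎

### F. Proof of Theorem 5

*Step 1: The nominal system.* Since $\rho<n$, we can choose affine coordinates $(\theta,\xi)\in\mathbb R^{n-1}\times\mathbb R$ in which $X\supset[-3,3]^n$ and $V$ is spanned by the first $\rho$ directions of $\theta$. This changes distances only by constant factors. By (3), we can group $q(\mu-1)$ of these $\rho$ coordinates into vectors $\theta_1,\dots,\theta_{\mu-1}\in\mathbb R^q$. Let $V'\subset V$ be the span of their directions. Put
$$F_0(\theta,\xi)=(0,2\sin\xi),\qquad h_*(\theta,\xi)=\sum_{j=1}^{\mu-1}\theta_j\xi^j,$$
$$g_0=N^\top h_*+\xi He_1,\qquad f_0=F_0+\xi Ge_1.$$
For a system as in the theorem, $F$, $h_k=Ng+\pi_k$ and $Jg$ are within $C\tau$ of $F_0$, $h_*$ and $\xi e_1$ in $C^\mu$. Constants multiplying $\tau$ below do not depend on $\tau$ or $K$, and $\tau$ is taken small enough.

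*Step 2: A curve of trajectories.* Let $b=(b_0,\dots,b_K)$, with $b_k\in V'$ and $|b_k|\le1/2$. We construct maps $\Theta_k=b_k+\Psi_k$ on $[-1,1]$ with $\Psi_0=0$ and $\|\Psi_k\|_{C^\mu}\le C\tau\le1/2$.

Suppose $\|\Psi_k\|_{C^\mu}\le1/2$, and write $F(\Theta_k(\xi),\xi)=(\Phi_k(\xi),\phi_k(\xi))$. By the chain rule,
$$\|\Phi_k\|_{C^\mu}+\|\phi_k-2\sin\|_{C^\mu}\le C\tau.$$
So $\phi_k$ is increasing and its range contains $[-1,1]$. On $[-1,1]$, its inverse has bounded $C^\mu$ norm and derivative in $(0,2/3]$, because the derivative of $\arcsin(\xi/2)$ is at most $1/\sqrt3$ there. Setting $\Psi_{k+1}=\Phi_k\circ\phi_k^{-1}$ completes the induction.

Each $\xi_K\in[-1,1]$ now determines a sequence $x_k=(\Theta_k(\xi_k),\xi_k)\in X$ through $\xi_k=\phi_k^{-1}(\xi_{k+1})$. Any two such sequences satisfy
$$x_{k+1}=F(x_k)+b_{k+1},\qquad|\xi_k-\xi'_k|\le(2/3)^{K-k}|\xi_K-\xi'_K|.\tag{16}$$
For $K\ge C\log(2/\varepsilon)$, all their initial states lie in one interval of width $\varepsilon$. The output along the $k$th curve is
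$$Y_k(\xi):=h_k(\Theta_k(\xi),\xi)=\sum_{j=1}^{\mu-1}b_{k,j}\,\xi^j+E_k(\xi),\qquad\|E_k\|_{C^\mu}\le C\tau.$$

*Step 3: Choice of the attack.* Fix end values $\xi^1_K,\dots,\xi^\mu_K\in[-1,1]$, with repetitions allowed. Let $\Pi_k$ be the Hermite interpolant of $E_k$ at the nodes $\xi^1_k,\dots,\xi^\mu_k$. The nodes and $E_k\in C^\mu$ depend continuously on $b$. By Proposition 3, the coefficients of $\Pi_k$ are continuous in $b$ and bounded by $C\tau\le1/2$.

Replace each $b_{k,j}$ by minus the coefficient of $\xi^j$ in $\Pi_k$. This defines a continuous map of the cube of admissible $b$ into itself, so Brouwer's theorem gives a fixed point. (If $\mu=1$, the cube is a single point.) At the fixed point, the Hermite interpolant of $Y_k$ is a constant $\zeta_k$. Proposition 3 then gives
$$|Y_k(\xi)-\zeta_k|\le C\tau\prod_{a=1}^\mu|\xi-\xi^a_k|,\qquad0\le k\le K.\tag{17}$$

*Step 4: Realization in (2).* For $k<K$ write $b_{k+1}=Bu_k+G\bar d_k$, and put $u_K=0$, $\bar d_K=0$. For any sequence from Step 2, set
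$$d_k=\bar d_k-Jg(x_k),\qquad w_k=0,\qquad v_k=N^\top\big(\zeta_k-Y_k(\xi_k)\big).$$
Then (2) holds with $y_k=Du_k+H\bar d_k+N^\top\zeta_k$, which is the same for all these sequences. Since $F(X)\subset X$, each can be continued in $X$ forever by taking $u=0$ and $d=-Jg(x)$. Every sequence with $|v_k|\le\varepsilon$ for all $k\le K$ must therefore be enclosed by the observer at time $K$.

For (i), take $\xi^a_K=a/\mu$. By (17), these $\mu$ sequences are noise-free. Their final states are at least $c$ apart, and one of the $L<\mu$ state intervals contains two of them.

For (ii), take all $\xi^a_K=0$. By (16) and (17), the sequence ending at $\xi_K$ has $|v_k|\le C|\xi_K|^\mu$ for all $k\le K$. Thus every $|\xi_K|\le c\varepsilon^{1/\mu}$ is compatible with the data. Among $L$ intervals covering this arc, one has width at least $c\varepsilon^{1/\mu}/L$.

Finally, the first component of $Jg(\Theta_K(\xi),\xi)$ has derivative at least $1-C\tau\ge1/2$. The final inputs of two sequences therefore differ by at least $|\xi_K-\xi'_K|/2$, so both arguments also apply to the input intervals. ∎
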